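# Fundamental Limits of Fast Set-Membership Estimation for Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musavi, Guo, Dullerud and Li proved that set-membership estimation (SME) identifies stable, linearly parameterized analytic systems from random inputs at rate $\tilde O(1/T)$, for bounded semi-continuous noise with linear mass near its boundary. They left open the rate of *fast SME*, which stores only a polytope with fixed facet normals. We show that the $1/T$ rate does not carry over. Let the polytope have $J$ normals in $\mathbb R^d$ and be refitted to the last $N\le T$ samples. For every centrally symmetric set of normals, the worst-case diameter has order $(TN^{d-2})^{-1/(d-1)}$. A system with polynomial features forces this order, and every system satisfying the above assumptions attains it once $N$ exceeds a system-dependent constant. We also find the exponent for all nonsymmetric sets. We then prove a curse of dimensionality on a single linear system with isotropic inputs. For any $J\le e^{cd}$ normals and a prior containing a unit ball around the truth, exponentially many samples leave a diameter of order at least $\min\{1,d/N\}$. For $N=1$ and $\log d\ll\log J\ll d$, the best normals need $\varepsilon^{-1}\big((1+o(1))d/(2\log J)\big)^{d/2}$ samples to reach accuracy $\varepsilon\le1$.

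**Index Terms.** System identification. Set-membership estimation. Non-asymptotic analysis. Lower bounds.

## I. Introduction

Consider a linearly parameterized nonlinear (LPN) system
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t \tag{1}$$
with known features $\phi$, unknown $\Theta_*$ and bounded noise $w_t$. SME returns all parameters consistent with the data, which is the description of uncertainty that robust controllers need. Musavi, Guo, Dullerud and Li [1] showed that, for real-analytic features and suitable noise, i.i.d. inputs shrink this set at rate $\tilde O(1/T)$. The corresponding rate of least-squares estimation (LSE) is $O(1/\sqrt T)$.

The exact set acquires new inequalities with every sample. Online implementations therefore often enclose it in a polytope with prescribed normals and update only the offsets. In a two-parameter experiment in [1], this fast SME is nearly as accurate as exact SME and about ten times faster. Its analysis is posed there as an open problem. We ask:

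*Q: can the guarantee for exact SME be extended to fast SME by a good choice of normals?*

**Contributions.** With three or more parameters and a fixed window, the answer is no.

- To every set of normals in $\mathbb R^d$ we attach an explicit integer $\kappa\in\{d-1,d\}$. We construct a system satisfying the assumptions of [1] on which the diameter has order at least $(TN^{\kappa-1})^{-1/\kappa}$ (Theorem 1). For $d\ge4$ and fixed $N$, this is slower than LSE.
- We prove a matching upper bound for every system satisfying these assumptions, for $N\le T$ above a system-dependent constant (Theorem 2). For two parameters and a regular polygon with at least four sides, it gives $O(1/T)$ already with $N=1$.
- On one well-conditioned linear system, we show that every choice of subexponentially many normals stalls at diameter of order $\min\{1,d/N\}$ or more for exponentially long (Theorem 3).
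- On that system with $N=1$, we determine the leading-order tradeoff between facets and samples (Theorem 4). With polynomially many facets, the optimal sample complexity is $d^{(1/2+o(1))d}/\varepsilon$.

**Related Work.** Convergence rates of exact SME are studied in [4]–[6] for linear models, in [7] for bilinear systems and in [1] for analytic systems. These results use all past constraints.

The recursion considered here comes from robust adaptive control [2], [3] and builds on block-recursive bounding [8]. The closest analysis is by Lu, Cannon and Koksal-Rivet [2], who prove almost sure convergence when each window is persistently exciting. Their argument waits for a whole window of disturbances near the boundary. For scalar measurements and our noise condition, this leads to an exponent no better than $1/d$. Theorem 2 also combines near-boundary samples within a window, but uses analyticity to reduce their number to the minimum.

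The conservatism of recursive boxes is well known and motivates methods that take their normals from the data [8], [9]. We know of no earlier lower bound on the rate or on the dimension dependence that holds for every fixed set of normals. Our proof of Theorem 3 uses a case of Aleksandrov's theorem on integral curvature [10], [11], conic integral geometry [12]–[14] and an argument of Maurey [15].

**Outline.** Section II defines the estimator. Section III states the results, and Section IV proves Theorems 1–3. Section V examines the assumptions. The Appendix proves a lemma on cones and Theorem 4.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$ and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. The vector $g$ is standard Gaussian in $\mathbb R^d$. A closed convex cone $C$ has solid angle $\alpha(C)=\mathbb P(g\in C)$ and polar $C^\circ=\{y:y^\top x\le0\ \forall x\in C\}$. Logarithms are natural.

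## II. Problem Formulation and Preliminaries

We study (1) with $d\ge2$ features, $x_0=0$, $\Theta_*\phi(0,0)=0$ and i.i.d. inputs $u_t=\eta_t$. Put $z_t=(x_t,u_t)$ and $\mathcal F_t=\sigma(\eta_0,\dots,\eta_t,w_0,\dots,w_{t-1})$. As in [1], a policy $u_t=\pi(x_t)+\eta_t$ with analytic stabilizing $\pi$ is covered by using the features $\phi(x,\pi(x)+u)$.

The noise bound is coordinatewise, so the exact SME set is a product over the rows of $\Theta_*$. We estimate each row separately. Fix a row $\theta_*\in\mathbb R^d$, let $e_t$ be the corresponding coordinate of $w_t$, and describe all sets in the error variable $y=\theta-\theta_*$. Sample $s$ yields a slab, and a window of length $N$ yields an intersection of slabs:
$$S_s=\{y:|e_s-\phi(z_s)^\top y|\le w_{\max}\},\qquad W_t=\bigcap_{s=\max(0,t-N+1)}^{t}S_s .$$
Note that $S_s$ always contains $\phi(z_s)^\perp$.

**Definition 1 (Fast SME).** A *template* is a set $\mathcal A$ of $J$ unit vectors that positively span $\mathbb R^d$. For compact $X$, let
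$$\mathrm{Hull}_{\mathcal A}(X)=\{y:a^\top y\le\max_{x\in X}a^\top x\ \text{ for all }a\in\mathcal A\}.$$
Starting from a deterministic $P_0=\mathrm{Hull}_{\mathcal A}(P_0)$ that contains $0$, fast SME computes
$$P_{t+1}=\mathrm{Hull}_{\mathcal A}(P_t\cap W_t). \tag{2}$$

The update commutes with translations, so it can be run without knowing $\theta_*$. It satisfies $0\in P_{t+1}\subseteq P_t$. The brief description in [1] does not fix a window. Recursion (2) is the formulation of [2, eq. (3.5)], and we treat the window length as a parameter.

**Definition 2 (Order of a Template).** Call $\ell\in\mathbb R^d$ *regular* if $a^\top\ell\ne0$ for all $a\in\mathcal A$. The order of $\mathcal A$ is $\kappa=d-1$ if every regular $\ell$ has $a^\top\ell>0$ for at least two $a\in\mathcal A$. Otherwise it is $\kappa=d$.

Symmetric templates ($\mathcal A=-\mathcal A$), including boxes, have order $d-1$. So do regular polygons with at least four sides. Simplices have order $d$.

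### Conditions and Assumptions

We use the conditions under which [1, Corollary 2] obtains the $\tilde O(1/T)$ rate.

**Assumption 1 (Features).** The components of $\phi$ are real-analytic and linearly independent.

**Assumption 2 (Noise).** The sequences $(w_t)$ and $(\eta_t)$ are independent of each other, i.i.d. and centered, with $\|w_t\|_\infty\le w_{\max}$ and $\|\eta_t\|_\infty\le\eta_{\max}$. Both laws are semi-continuous, that is, they have a nonzero absolutely continuous part.

**Assumption 3 (Stability).** The system is locally input-to-state stable in $(\eta_t,w_t)$, with input radius at least $\max(\eta_{\max},w_{\max})$.

We use only one consequence of Assumption 3: all trajectories driven by sequences within the noise bounds stay in a common bounded set.

**Assumption 4 (Boundary Mass).** There are $c_w,h_0>0$ such that, for every row and both signs, $\mathbb P(\pm e_t\ge w_{\max}-h)\ge c_wh$ for $0<h\le h_0$.

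## III. Theoretical Results

### A. The Worst-Case Convergence Rate

**Theorem 1 (Lower Bound).** *Let $\mathcal A$ be any template, with order $\kappa$. There is a system with scalar state and input, polynomial features and uniform noises that satisfies Assumptions 1–4 and has the following properties whenever $P_0\supseteq R\mathbb B$, $R>0$.*

*(i) If $N<\kappa$, then $\operatorname{diam}(P_T)\ge R$ for all $T$.*

*(ii) For all $N,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{diam}(P_T)\ge\min\Big\{R,\ \frac12\Big(\frac{\delta}{TN^{\kappa-1}}\Big)^{1/\kappa}\Big\}.$$

The system depends on the template, but not on $N$, $T$ or $\delta$.

**Theorem 2 (Matching Upper Bound).** *Let Assumptions 1–4 hold and let $\mathcal A$ have order $\kappa$. There are constants $N_0$ and $C$, depending on the system, $\mathcal A$ and $P_0$, such that for all $N\ge N_0$, $T\ge1$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
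$$\operatorname{diam}(P_T)\le C\Big[\frac{\log(1/\delta)}T+\Big(\frac{\log(1/\delta)}{TN^{\kappa-1}}\Big)^{1/\kappa}\Big].$$
*If $\kappa=1$, one can take $N_0=1$.*

At fixed confidence, the bounds agree in both $T$ and $N$ throughout $N_0\le N\le T$. For a symmetric template and a fixed, sufficiently long window, the worst-case rates are as follows.

| Parameters per row | Fast SME | Comparison |
|---|---|---|
| $d=2$ | $T^{-1}$ | as fast as exact SME |
| $d=3$ | $T^{-1/2}$ | as fast as LSE |
| $d\ge4$ | $T^{-1/(d-1)}$ | slower than LSE |

The first line is consistent with the two-parameter experiment in [1]. For $d\ge3$, retaining the order $1/T$ on the system of Theorem 1 requires $N=\Omega(T)$, so a constant fraction of the data must stay in the window.

### B. Dependence on the Dimension

The system in Theorem 1 is adapted to the template and may be weakly excited. One could hope that a moderately rich template suffices under good excitation. We test this on
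$$x_{t+1}=\theta_*^\top u_t+w_t,\qquad u_t\sim\mathrm{uniform}(\sqrt d\,\mathbb B),\quad w_t\sim\mathrm{uniform}([-1,1]). \tag{3}$$
This system satisfies Assumptions 1–4. For a unit vector $v$, we have $\mathbb E(v^\top u_t)^2=d/(d+2)$ and $\mathbb E(v^\top u_t)^4\le3\big(d/(d+2)\big)^2$. The Paley–Zygmund inequality gives
$$\mathbb P(|v^\top u_t|\ge1/2)\ge1/12. \tag{4}$$
Thus the small-ball constants of [1] do not depend on $d$.

**Theorem 3 (Curse of Dimensionality).** *Consider (3) and any template with $J$ normals such that $q:=\sqrt{2\log(2J)/d}\le1$. If $P_0\supseteq\varepsilon\mathbb B$, $\varepsilon>0$, then for all $N,T\ge1$,*
$$\mathbb P\big(\operatorname{diam}(P_T)<2\varepsilon\big)\le T\varepsilon\Big(10\max\Big\{\frac{\varepsilon N}d,\ q\Big\}\Big)^d. \tag{5}$$
*For $N=1$, we also have*
$$\mathbb P\big(\operatorname{diam}(P_T)<2\varepsilon\big)\le2J\sqrt d\;T\varepsilon\,q^d. \tag{6}$$

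Taking $\varepsilon=\min\{1,d/(20N)\}$ in (5) gives the following.

**Corollary 1.** *On system (3), let $2J\le e^{d/800}$ and $P_0\supseteq\mathbb B$. For every $N$ and every $T\le\delta2^d$, with probability at least $1-\delta$,*
$$\operatorname{diam}(P_T)\ge\min\{2,\ d/(10N)\}.$$

For $N$ at least a constant multiple of $d$, one window alone already has diameter $O(d/N)$ with probability $0.9$ (Appendix C). For exponentially long, therefore, everything the polytope retains from earlier windows improves on this by at most a constant factor.

The constants in Corollary 1 are not optimized, but (6) is informative at moderate sizes. For $d=50$, $N=1$, $P_0\supseteq\mathbb B$ and any $1000$ normals, the diameter is still at least $2$ after $10^8$ samples with probability above $0.8$.

### C. The Tradeoff Between Facets and Samples

Consider (3) with $N=1$ and $P_0=\mathrm{Hull}_{\mathcal A}(\mathbb B)$. Let $T_*(d,J,\varepsilon)$ be the least $T$ for which some template with at most $J$ normals achieves $\mathbb P(\operatorname{diam}(P_T)<2\varepsilon)\ge1/2$.

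**Theorem 4 (Sharpness).** *The following hold as $d\to\infty$, uniformly in $\varepsilon\in(0,1]$.*

*(i) If $2d\le J\le d^{O(1)}$, then $\varepsilon T_*=d^{(1/2+o(1))d}$, and the box attains this order.*

*(ii) If $\log J/\log d\to\infty$ and $\log J/d\to0$, then*
$$(\varepsilon T_*)^{1/d}=(1+o(1))\sqrt{\frac d{2\log J}}.$$

In particular, the base $q$ in (6) is asymptotically exact in regime (ii).

## IV. Main Proofs

Both lower bounds exhibit a polytope that the recursion cannot enter. For a polytope $K$, let $F_a(K)$ be the face on which $a^\top y$ is maximal.

**Lemma 1 (Stalling).** *If $K\subseteq P_0$ and $F_a(K)\cap W_t\neq\emptyset$ for all $a\in\mathcal A$ and $t<T$, then $K\subseteq P_T$.*

*Proof.* The hypothesis gives $\mathrm{Hull}_{\mathcal A}(K\cap W_t)=\mathrm{Hull}_{\mathcal A}(K)\supseteq K$. Hence $K\subseteq P_t$ implies $K\subseteq P_{t+1}$. ∎

### A. Proof of Theorem 1

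**Step 1: A polytope whose faces all meet nearby subspaces.** We construct a subspace $E$ of dimension $d-\kappa+1$, offsets $b_a\ge0$, and a point $y_a\in E$ for each $a$ with $b_a>0$, such that
$$a^\top y_a=b_a,\qquad a'^\top y_a<b_{a'}\quad\text{for all }a'\in\mathcal A\setminus\{a\}. \tag{7}$$

If $\kappa=d-1$, take a plane $E$, with orthogonal projection $\Pi$, such that the vectors $\Pi a$ are nonzero and have pairwise distinct directions. A generic plane works: nonparallel normals have nonparallel projections, and opposite normals have opposite projections. Set $b_a=\|\Pi a\|$ and $y_a=\Pi a/b_a$. The Cauchy–Schwarz inequality gives (7).

If $\kappa=d$, there are $\ell$ and $a_0\in\mathcal A$ with $a_0^\top\ell>0$ and $a^\top\ell<0$ for all other $a$. Take $E=\operatorname{span}(\ell)$, $y_{a_0}=\ell$, $b_{a_0}=a_0^\top\ell$, and $b_a=0$ otherwise.

Let $K=\{y:a^\top y\le b_a\ \forall a\in\mathcal A\}$. Let $E'$ be a subspace whose orthogonal projection $\Pi'$ is sufficiently close to that of $E$. If $b_a>0$, the strict inequalities in (7) show that $b_a\Pi'y_a/(a^\top\Pi'y_a)$ lies in $F_a(K)\cap E'$. If $b_a=0$, the origin does. Thus every $F_a(K)$ meets $E'$. Rescale $K$ so that $\max_{y\in K}\|y\|=1$. Since $0\in K$, its diameter is at least $1$.

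**Step 2: The system.** Identify $\mathbb R^d$ with the polynomials in $u$ of degree less than $d$ through their coefficients. Choose an orthogonal matrix $Q$ that maps the polynomials divisible by $u^{\kappa-1}$ onto $E$. Define
$$\phi(u)=Q\,(1,u,\dots,u^{d-1})^\top,\qquad x_{t+1}=\theta_*^\top\phi(u_t)+w_t,$$
with any $\theta_*\perp\phi(0)$. Let $w_t$ be uniform on $[-1,1]$ and $u_t$ uniform on $[-\eta_{\max},\eta_{\max}]$, where $\eta_{\max}\le1/2$. Assumptions 1–4 hold, and $\|\phi(u_t)\|\le2$.

Given input values $r_1,\dots,r_{\kappa-1}$, let $E'$ be the image under $Q$ of the span of
$$u^j\prod_{i=1}^{\kappa-1}(u-r_i),\qquad 0\le j\le d-\kappa .$$
Since $\phi(r)^\top Qp=p(r)$ for every polynomial $p$, the space $E'$ is orthogonal to each $\phi(r_i)$. It depends continuously on the $r_i$ and equals $E$ when they all vanish. We can therefore fix $\eta_{\max}$ so small that

(★) *for any $\kappa-1$ or fewer samples, every $F_a(K)$ contains a point orthogonal to all their feature vectors.*

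**Step 3: Counting boundary visits.** If $N<\kappa$, then (★) and Lemma 1, applied to $RK$, give (i).

For (ii), let $\varepsilon$ be the claimed lower bound. Call time $s$ *active* if $|w_s|>1-2\varepsilon$. These events are independent and have probability at most $2\varepsilon$. If $s$ is inactive, then $\varepsilon K\subseteq S_s$. By (★) and Lemma 1, $\varepsilon K\subseteq P_T$ unless some window contains $\kappa$ active times.

At most $TN^{\kappa-1}$ subsets of $\{0,\dots,T-1\}$ of size $\kappa$ fit in a window. The exceptional event thus has probability at most $TN^{\kappa-1}(2\varepsilon)^\kappa\le\delta$. ∎

### B. Proof of Theorem 2

We show that $\kappa$ suitably placed boundary visits in one window move a given facet, and then bound the waiting time.

**Step 1: Recurrence.** The process $z_t$ is the Markov chain
$$z_{t+1}=f(z_t)+\xi_t,\qquad f(z)=(\Theta_*\phi(z),0),\quad \xi_t=(w_t,\eta_{t+1}).$$
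Let $\mathcal D$ be the support of $\xi_t$. By Assumption 2, the law of $\xi_t$ dominates a measure with a density $p$ of mass $m_0>0$. In particular, $\mathcal D$ has positive Lebesgue measure.

Call $Y$ *invariant* if $f(Y)+\mathcal D\subseteq Y$. Closures of invariant sets are invariant. Let $O(z)$ be the set reachable from $z$ in zero or more steps with noises in $\mathcal D$. By Assumption 3, the chain stays in a compact invariant set $\mathcal Z$.

A *minimal set* is an inclusion-minimal nonempty closed invariant subset of $\mathcal Z$. By compactness and Zorn's lemma, every nonempty closed invariant subset contains one. Distinct minimal sets are disjoint, and each contains a translate of $\mathcal D$. Hence there are finitely many, all of positive measure.

We use the following fact.

(H) *Let $Y$ be compact and invariant, and let an open set $U$ meet $O(z)$ for every $z\in Y$. Then, for some $L$, the chain started anywhere in $Y$ visits $U$ before time $L$ with probability at least $1/2$.*

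Indeed, the probability of visiting $U$ before time $n$ is lower semicontinuous in the initial point, by Fatou's lemma. For each $z\in Y$ it is positive for some $n$. The open sets on which it exceeds $1/n$ increase with $n$ and cover $Y$, so one of them contains $Y$. Iterating with the Markov property proves (H).

Let $M_*$ be the union of the minimal sets. The function
$$G(z)=\int_{M_*}p(\zeta-f(z))\,d\zeta$$
is continuous, because translation is continuous in $L^1$. It equals $m_0$ on $M_*$ and bounds from below the probability of entering $M_*$ in one step. For $z\in\mathcal Z$, the closure of $O(z)$ contains a minimal set, so $O(z)$ meets $\{G>m_0/2\}$. By (H), the expected time to enter $M_*$ is bounded uniformly over $\mathcal Z$.

The chain never leaves the minimal set $M$ that it enters. In Steps 2–4 we fix $M$.

**Step 2: A certificate for each facet.** The zero set of a nonzero analytic function is Lebesgue null. Since $M$ has positive measure, Assumption 1 gives
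$$\phi(M)\text{ is not contained in a finite union of proper subspaces.} \tag{8}$$

**Lemma 2.** *There are weights $b_a>0$ such that each $a\in\mathcal A$ can be written as*
$$a=\mu_a\bar a+\sum_{i=1}^\kappa c_{a,i}\,\phi(z_{a,i}), \tag{9}$$
*with $\bar a\in\mathcal A$, $z_{a,i}\in M$, $\mu_a\ge0$ and $\mu_ab_{\bar a}<b_a$.*

*Proof.* If $\kappa=d$, choose a basis from $\phi(M)$ and take $\mu_a=0$ and $b_a=1$.

Let $\kappa=d-1$. Let $\Lambda$ be the set of $\ell\ne0$ for which $\ell^\perp$ is spanned by $d-1$ vectors of $\phi(M)$. We claim that finitely many hyperplanes $v_1^\perp,\dots,v_n^\perp$ cannot cover $\Lambda$. By (8), we may successively choose $\varphi_1,\dots,\varphi_{d-1}\in\phi(M)$ with
$$\varphi_i\notin\operatorname{span}(v_j,\varphi_1,\dots,\varphi_{i-1})\quad\text{for all }j.$$
Their common normal lies in $\Lambda$ and in none of the $v_j^\perp$, which proves the claim.

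The hyperplanes $a^\perp$ divide $\mathbb R^d$ into finitely many open cells. For some cell $\mathcal C$, the set $\mathcal C\cap\Lambda$ is therefore not covered by finitely many hyperplanes. Split $\mathcal A$ into two classes according to the sign of $a^\top\ell$ on $\mathcal C$. By Definition 2, applied to $\ell$ and $-\ell$, each class contains a pair of distinct normals. Such a pair is linearly independent.

Pick $\ell\in\mathcal C\cap\Lambda$. By avoiding two hyperplanes, we can pick $\ell'\in\mathcal C\cap\Lambda$ so that, for each of the two pairs $(a_1,a_2)$, the positive numbers
$$\rho=\frac{a_1^\top\ell}{a_2^\top\ell},\qquad\rho'=\frac{a_1^\top\ell'}{a_2^\top\ell'}$$
differ. Label each pair so that $\rho<\rho'$.

Within each class, set $b_{a_2}=1$, choose $b_{a_1}\in(\rho,\rho')$, and choose $b_a>a^\top\ell/a_2^\top\ell$ for the remaining normals. For $a\ne a_2$, take $\bar a=a_2$ and $\mu_a=a^\top\ell/a_2^\top\ell$, so that $a-\mu_a\bar a\in\ell^\perp$. For $a=a_2$, take $\bar a=a_1$ and $\mu_a=1/\rho'$, so that $a-\mu_a\bar a\in\ell'^\perp$. In both cases $\mu_ab_{\bar a}<b_a$, and the definition of $\Lambda$ gives (9). ∎

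**Step 3: Contraction.** Let $K=\{y:a^\top y\le b_a\ \forall a\}$ and $R_K=\max_{y\in K}\|y\|$. Choose $\beta>0$ and $\lambda\in(0,1)$ such that
$$\mu_ab_{\bar a}+\beta(1+R_K)\sum_i|c_{a,i}|\le\lambda b_a\quad\text{for all }a. \tag{10}$$
Write $c_{a,i}=\sigma_{a,i}|c_{a,i}|$ with $\sigma_{a,i}=\pm1$. At scale $r>0$, call time $s$ an *$(a,i)$-hit* if
$$\|\phi(z_s)-\phi(z_{a,i})\|<\beta\quad\text{and}\quad\sigma_{a,i}e_s\le-w_{\max}+\beta r .$$
At such a time, every $y\in S_s\cap rK$ satisfies $\sigma_{a,i}\phi(z_s)^\top y\le\beta r$. Hence $\sigma_{a,i}\phi(z_{a,i})^\top y\le\beta r(1+R_K)$.

Suppose $P_t\subseteq rK$ and the window at time $t$ contains an $(a,i)$-hit for each $i$. By (9) and (10), $a^\top y\le\lambda rb_a$ on $P_t\cap W_t$, and so on all later estimates. Once this has happened for every $a$, possibly in different windows, the estimate lies in $\lambda rK$.

**Step 4: Waiting times.** Fix $r_0$ with $P_0\subseteq r_0K$ and let $r\le r_0$. By minimality, every orbit in $M$ is dense in $M$. Thus (H) applies, with a common $L$, to the open sets $\{z:\|\phi(z)-\phi(z_{a,i})\|<\beta\}$.

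At the first visit $s$ to such a set, $e_s$ is independent of $\mathcal F_s$. By Assumption 4, a stretch of $L$ steps contains a prescribed type of hit with conditional probability at least $\frac12c_w\min(\beta r,h_0)\ge c_1r$. A stretch of $nL$ steps then contains one with conditional probability at least $1-e^{-c_1nr}\ge c_2\min(1,nr)$.

Let $N\ge\kappa L$ and $n=\min\{\lfloor N/(\kappa L)\rfloor,\lceil1/r\rceil\}$. A block of $\kappa nL$ steps fits in a window. Splitting it into $\kappa$ parts shows that it contains all the hits needed for a given $a$ with conditional probability at least $(c_2\min(1,nr))^\kappa$. The expected time to pass from $rK$ to $\lambda rK$ is therefore at most
$$\frac{J\kappa nL}{(c_2\min(1,nr))^\kappa}\le C_1H(r),\qquad H(r):=\frac1r+\frac1{N^{\kappa-1}r^\kappa}. \tag{11}$$
For the inequality, use $n\le(1+r_0)/r$ when $nr\ge1$, and $n\ge N/(2\kappa L)$ otherwise.

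If $\kappa=1$, only one hit is needed and the block need not fit in a window. Taking $n=\lceil1/r\rceil$ gives (11) for all $N\ge1$.

**Step 5: Conclusion.** Take the largest constants over the finitely many minimal sets, and let $0<\varepsilon<\operatorname{diam}(P_0)$. Sum (11) over the geometric scales $r=r_0\lambda^j$ with $2rR_K>\varepsilon$, and add the entrance time from Step 1. The expected time to reach diameter at most $\varepsilon$ is then at most $C_2H(\varepsilon)$.

Since $P_t\subseteq P_0$, the same bound holds for the remaining time conditionally on any $\mathcal F_t$. By Markov's inequality, each stretch of $\lceil2C_2H(\varepsilon)\rceil$ steps succeeds with conditional probability at least $1/2$. Thus $\mathbb P(\operatorname{diam}(P_T)>\varepsilon)\le\delta$ whenever $T\ge C_3H(\varepsilon)\log(1/\delta)$. This is also trivially true for $\varepsilon\ge\operatorname{diam}(P_0)$. Solving for $\varepsilon$ completes the proof. ∎

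### C. Proof of Theorem 3

Small faces are easily cut off by random slabs, and $\mathrm{Hull}_{\mathcal A}(\mathbb B)$ may have very small faces. We choose the offsets so that all facets look equally large from the origin.

**Step 1: A balanced polytope.** The next lemma is a symmetric, discrete case of Aleksandrov's theorem [10]. We include a variational proof in the style of [11].

**Lemma 3.** *For every template and $\varepsilon>0$, there is a polytope $K=-K\subseteq\varepsilon\mathbb B$, of diameter $2\varepsilon$ and with $0$ in its interior, such that the cone $C_a$ over $F_a(K)$ satisfies $\alpha(C_a)\ge1/(2J)$ for all $a\in\mathcal A$.*

*Proof.* Write $\mathcal A\cup-\mathcal A=\{\pm a_1,\dots,\pm a_m\}$ with pairwise nonparallel $a_j$ and $m\le J$. Define the finite convex function
$$\Psi(\beta)=\mathbb E\max_j\big(\log|a_j^\top g|-\beta_j\big)+\frac1m\sum_j\beta_j,\qquad\beta\in\mathbb R^m .$$
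It is unchanged when a constant is added to all $\beta_j$. On $\{\sum_j\beta_j=0\}$ it is at least $\mathbb E\log|g_1|-\min_j\beta_j$, so it attains its minimum.

Ties in the maximum have probability zero. By dominated convergence, $\partial_j\Psi$ equals $1/m$ minus the probability that $j$ is the maximizer. At a minimum, each index therefore wins with probability $1/m$.

Let $K=\{y:|a_j^\top y|\le e^{\beta_j}\ \forall j\}$. Index $j$ wins exactly when the ray through $g$ leaves $K$ through $F_{a_j}(K)$ or $F_{-a_j}(K)$. By symmetry, each of these faces has solid angle $1/(2m)$. Finally, scale $K$ so that $\max_{y\in K}\|y\|=\varepsilon$. ∎

**Step 2: What it takes to remove a facet.** By Lemma 1, $\operatorname{diam}(P_T)<2\varepsilon$ implies that $F_a(K)\cap W_t=\emptyset$ for some $a$ and $t<T$. Choose an inclusion-minimal set $I$ of times in that window with
$$F_a(K)\cap\bigcap_{s\in I}S_s=\emptyset .$$
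Helly's theorem, applied in the hyperplane of the facet, gives $1\le k:=|I|\le d$. Let $U_I$ be the matrix with rows $u_s^\top$, $s\in I$. We claim that two events occur:

- $\mathcal E_1(a,I)$: $\ C_a\cap\ker U_I=\{0\}$;
- $\mathcal E_2(I)$: some $y\in\varepsilon\mathbb B$ satisfies $|w_s-u_s^\top y|=1$ for all $s\in I$.

The first holds because $\ker U_I$ lies in every $S_s$, $s\in I$.

For the second, let $y$ maximize $a^\top y$ over $K\cap\bigcap_{s\in I}S_s$. Then $y\notin F_a(K)$. Suppose the constraint of some $s\in I$ were strict at $y$. By minimality, a point of $F_a(K)$ satisfies all the other constraints. A small move from $y$ toward it stays feasible and increases $a^\top y$, a contradiction.

**Step 3: The noise event.** Fix a deterministic $I$ of size $k$ and condition on the inputs. On $\mathcal E_2(I)$, we have $(w_s)_{s\in I}=\sigma+U_Iy$ for some $\sigma\in\{\pm1\}^k$ and $y\in\varepsilon\mathbb B$. Since $|w_s|\le1$, the vector $U_Iy$ lies in the orthant opposite to $\sigma$.

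Summing over the orthants, the possible noise vectors have volume at most
$$\operatorname{vol}(\varepsilon U_I\mathbb B)=\omega_k\varepsilon^k\det(U_IU_I^\top)^{1/2}\le\omega_k(\varepsilon\sqrt d)^k,$$
by Hadamard's inequality. Their density is $2^{-k}$, so
$$\mathbb P(\mathcal E_2(I)\mid U_I)\le\varepsilon^k\omega_k(\sqrt d/2)^k\le\varepsilon^ke^{\pi d/4}. \tag{12}$$
The last step uses $\omega_kr^ke^{-\pi r^2}\le\int_{\mathbb R^k}e^{-\pi\|x\|^2}dx=1$. For $k=1$, the middle expression in (12) equals $\varepsilon\sqrt d$.

**Step 4: The input event.** By rotation invariance, $\ker U_I$ is a uniformly random subspace of codimension $k$. Appendix A proves the following estimate.

**Lemma 4.** *Let $C\ne\mathbb R^d$ be a closed convex cone with solid angle $\alpha>0$, and let $V$ be a uniformly random subspace of codimension $k\in\{1,\dots,d\}$. For every $\tau\ge1$,*
$$\mathbb P(C\cap V=\{0\})\le2\,\tau^{-(d-k+1)/2}\alpha^{1-\tau}.$$
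*For $k=1$, this probability is also at most $2(1-\alpha^{2/d})^{d/2}$.*

Take $\tau=q^{-2}$, so that $(2J)^\tau=e^{d/2}$. Lemmas 3 and 4 give
$$\mathbb P(\mathcal E_1(a,I))\le J^{-1}e^{d/2}q^{d-k+1}. \tag{13}$$
For $k=1$, the inequality $1-(2J)^{-2/d}\le q^2$ also gives $\mathbb P(\mathcal E_1(a,I))\le2q^d$.

**Step 5: Conclusion.** At most $TN^{k-1}/(k-1)!$ sets of $k$ times fit in a window. The event $\mathcal E_1$ depends only on the inputs, so (12) and (13) multiply. A union bound over $a$ and $I$ yields
$$\mathbb P\big(\operatorname{diam}(P_T)<2\varepsilon\big)\le T\varepsilon\,e^{(1/2+\pi/4)d}\sum_{k=1}^d\frac{d^{k-1}}{(k-1)!}\Big(\frac{\varepsilon N}d\Big)^{k-1}q^{d-k+1}.$$
The sum is at most $e^d\max\{\varepsilon N/d,q\}^d$, and $e^{3/2+\pi/4}<10$. This proves (5).

For $N=1$, only $k=1$ occurs. The union bound is then $T\cdot J\cdot\varepsilon\sqrt d\cdot2q^d$, which proves (6). ∎

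## V. More Discussions on Assumptions

### A. Analyticity Beyond the Small-Ball Condition

In [1], analyticity and semi-continuity serve to establish a small-ball condition, from which the rates follow. That condition does not suffice for Theorem 2.

Take $d=2$, the box template (so $\kappa=1$), uniform process noise on $[-1,1]$, and $\phi(u)=(1,\chi(u))^\top$ with $\theta_*\perp\phi(0)$. Consider two choices:

- $\chi(u)=u$, with $\eta_t$ uniform on $\{\pm1\}$. Only semi-continuity fails.
- $\chi$ smooth and equal to $\operatorname{sign}(u)$ for $|u|\ge1$, with $\eta_t$ uniform on $[-2,-1]\cup[1,2]$. Only analyticity fails.

In both cases $\phi(u_t)$ is uniform on $\{(1,1),(1,-1)\}$. Hence $\mathbb P(|v^\top\phi(u_t)|\ge1)\ge1/2$ for every unit vector $v$.

However, every edge of a centered square meets both diagonals, so (★) holds with $2$ in place of $\kappa$. Step 3 of Section IV-A then shows that fast SME stalls for $N=1$, and that its diameter has order at least $(TN)^{-1/2}$ in general. Each of the two conditions is thus needed for the $1/T$ rate in Theorem 2, even when the small-ball condition holds.

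### B. Scope of the Lower Bounds

Lemma 1 uses only the inclusion $P_{t+1}\supseteq\mathrm{Hull}_{\mathcal A}(P_t\cap W_t)$. Theorems 1 and 3 therefore also cover skipped updates and conservative solutions of the linear programs. They cover data-dependent selection of normals from a fixed pool $\mathcal A$ as well, with $J$ the size of the pool.

They do not cover methods that create normals from the observed features or retain selected old constraints, such as [8], [9]. They bound the diameter of the reported set, which is the criterion in [1], and make no claim about point estimates chosen from it.

## VI. Conclusion

For every fixed template, we determined the worst-case rate of fast SME on the analytic systems of [1], for sufficiently long windows. With a fixed window, the $1/T$ guarantee extends to two parameters for suitable templates, and fails for every template from three parameters on. On a linear system with isotropic inputs, subexponentially many fixed normals cannot improve on the order $d/N$ of a single window in subexponential time.

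The constants $N_0$ and $C$ in Theorem 2 are not explicit, and that theorem treats templates applied row by row. Quantifying these constants, allowing templates that couple rows, and extending the sharp tradeoff of Theorem 4 to $N>1$ remain open.

## Appendix

### A. Proof of Lemma 4

We use two standard facts about the conic intrinsic volumes $v_0(C),\dots,v_d(C)\ge0$, for which $v_0(C)=\alpha(C^\circ)$.

**Proposition 1.** *Let $C$ be a closed convex cone that is not a subspace.*

*(a) (Crofton and Gauss–Bonnet formulas [12, Sec. 6.5], [13, Sec. 5].) For a uniformly random subspace $V$ of codimension $k$,*
$$\mathbb P(C\cap V=\{0\})=2\big(v_{k-1}(C)+v_{k-3}(C)+\cdots\big).$$

*(b) (Steiner formula [14, Cor. 3.2].) For $0\le\lambda<1$,*
$$\mathbb E\,e^{\lambda\operatorname{dist}(g,C)^2/2}=\sum_{j=0}^dv_j(C)(1-\lambda)^{-(d-j)/2}.$$

The case $\tau=1$ of the lemma is trivial. For $\tau>1$, put $\lambda=1-1/\tau$ and let $\gamma$ be the standard Gaussian density. For $x\in\mathbb R^d$ and $y\in C$,
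$$\gamma((1-\lambda)x+\lambda y)=\gamma(x)^{1-\lambda}\gamma(y)^\lambda e^{\lambda(1-\lambda)\|x-y\|^2/2}\ge\big(\gamma(x)e^{\lambda\operatorname{dist}(x,C)^2/2}\big)^{1-\lambda}\gamma(y)^\lambda .$$
As in [15], the Prékopa–Leindler inequality gives $\big(\mathbb Ee^{\lambda\operatorname{dist}(g,C)^2/2}\big)^{1-\lambda}\alpha^\lambda\le1$. By (b),
$$\tau^{(d-k+1)/2}\sum_{j\le k-1}v_j(C)\le\sum_jv_j(C)\tau^{(d-j)/2}\le\alpha^{1-\tau}.$$
Together with (a), this proves the first bound.

For $k=1$, the probability equals $2\alpha(C^\circ)$. Put $r_1=\alpha^{1/d}$ and $r_2=\alpha(C^\circ)^{1/d}$. Polarity gives
$$(C\cap r_1\mathbb B)+(C^\circ\cap r_2\mathbb B)\subseteq\sqrt{r_1^2+r_2^2}\;\mathbb B .$$
By the Brunn–Minkowski inequality, $r_1^2+r_2^2\le\sqrt{r_1^2+r_2^2}$. Thus $\alpha(C^\circ)\le(1-\alpha^{2/d})^{d/2}$, a weak form of the spherical Blaschke–Santaló inequality [16]. ∎

### B. Proof of Theorem 4

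Inequality (6) gives
$$\varepsilon T_*\ge\frac{q^{-d}}{4J\sqrt d},$$
which is the required lower bound in both regimes.

For the upper bounds, put $\psi_s=-\operatorname{sign}(w_s)u_s$ and $h_s=1-|w_s|$. These variables are independent and uniform on $\sqrt d\,\mathbb B$ and $[0,1]$, respectively. Moreover,
$$S_s\subseteq\{y:\psi_s^\top y\le h_s\}. \tag{14}$$
Projection onto the base shows that a spherical cap of angular radius $\vartheta\le\pi/2$ has normalized area at least
$$\frac{\omega_{d-1}\sin^{d-1}\vartheta}{d\,\omega_d}\ge\frac{\sin^{d-1}\vartheta}{2d}. \tag{15}$$

Suppose the template satisfies $\max_aa^\top y\ge\rho\|y\|$ for all $y$, with $\rho\in(0,1]$. If all offsets of the current estimate are at most $b\le1$, the estimate lies in $(b/\rho)\mathbb B$. Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=(1-1/d)\rho$. Call sample $s$ *good for $a$* if
$$\angle(\psi_s,a)\le\vartheta,\qquad\|\psi_s\|\ge1,\qquad h_s\le b/(2d).$$
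Decompose $a$ along $\psi_s$ and $\psi_s^\perp$. By (14), a good sample reduces the offset of $a$ to at most
$$\frac b{2d}+\frac b\rho\sin\vartheta=\Big(1-\frac1{2d}\Big)b .$$
The three conditions are independent. By (15) and $(1-1/d)^{d-1}\ge1/e$, a sample is good for $a$ with probability at least $b\rho^{d-1}/(8ed^2)$.

All offsets therefore contract within expected time $8ed^2J/(b\rho^{d-1})$. Sum this over the values $b=(1-1/(2d))^j\ge\rho\varepsilon$, whose reciprocals add to at most $2d/(\rho\varepsilon)$. The expected time until the diameter is below $2\varepsilon$ is at most $16ed^3J\rho^{-d}/\varepsilon$. Markov's inequality gives
$$\varepsilon T_*\le88\,d^3J\rho^{-d}. \tag{16}$$
The box has $2d$ normals and $\rho=d^{-1/2}$, which proves (i).

For (ii) and large $d$, define $\rho_1\in(0,1)$ by $(1-\rho_1^2)^{d/2}=4d^2\log(3d)/J$. Then $\rho_1^2=(1+o(1))\,2\log J/d$. Draw $J$ independent uniform normals. By (15), a fixed unit vector $y$ has $\max_aa^\top y<\rho_1$ with probability at most $(3d)^{-2d}$.

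The sphere has a $(1/d)$-net of size at most $(3d)^d$. A union bound shows that some template achieves $\rho=\rho_1-1/d=(1+o(1))\rho_1$. Substituting into (16), and using $J^{1/d}\to1$, proves (ii). ∎

### C. Accuracy of a Single Window

This standard argument justifies the comparison after Corollary 1. By (4) and symmetry, each half-space $\{\psi:v^\top\psi\ge1/2\}$ with $\|v\|=1$ has probability at least $1/24$. Half-spaces have VC dimension $d+1$. By the $\epsilon$-net theorem [17], there is an absolute integer $C_0$ such that $m=C_0d$ independent copies of $\psi_s$ meet all these half-spaces with probability at least $0.95$.

In a full window with $N\ge m$, select the $m$ samples with the smallest $h_s$. This selection is independent of the $\psi_s$. The largest selected $h_s$ has mean $m/(N+1)$, so it is at most $20m/N$ with probability at least $0.95$. On both events, (14) gives $W_t\subseteq(40m/N)\mathbb B$.
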